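# Jump Heights in Regression Surfaces with Unknown Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the height of a jump in a two-dimensional regression function can be recovered when a fixed fraction of the observations is replaced by outliers. The design is equidistant, and the jump curve, the height and the smooth part are Lipschitz. The noise law is unknown but infinitely divisible with variance at most $\sigma^2$. The outliers have an unknown law and an unknown probability bounded away from one. Noise and outliers may vary over the image in a Lipschitz manner, so that the surface itself is not identifiable. Nevertheless, heights bounded away from zero can be estimated uniformly at the outlier-free minimax rate $(\log n/n)^{1/4}$. For heights of order $1/\sqrt{\log n}$ we find a sharp threshold for consistency in relative error. It is $\sqrt6\,\pi\sigma/\sqrt{\log n}$ in general, and $2\pi\sigma/\sqrt{\log n}$ if noise and outliers are the same over the whole image. We determine the minimax exponent above each threshold and the limit of the minimax risk below it.

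**Keywords:** jump regression function, outliers, difference kernel estimator, empirical characteristic function, minimax rate.

**AMS Subject classification:** 62G08, 62G20, 62G35, 62H35

## 1 Introduction

A jump has a location and a height, and both are commonly estimated from the difference of two one-sided local estimates. In one dimension this goes back to Qiu et al. (1991), Müller (1992) and Wu and Chu (1993). Qiu (1997) treated surfaces by rotating the windows, and Bengs et al. (2019) derived confidence sets for the jump curve. Garlipp and Müller (2004) replaced the local means by M-estimators. They proved that the resulting Rotational Difference M-Kernel Estimator (RDMKE) is uniformly consistent under additive symmetric noise.

Their simulation goes further than their theorems, since 30% of the observations are replaced by outliers. The classical and the robust estimator both find the curve. The classical one returns about 70% of the height, while the robust one appears to converge. We show in Section 4 that the robust one also keeps a bias. This raises the question of the present paper: *can the height be recovered at all if the outlier fraction, the outlier law and the noise law are all unknown?*

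For a single level the answer is no. A fixed fraction of arbitrary outliers causes an unavoidable bias (Huber, 1964; Chen et al., 2018; for regression, Du et al., 2018). But the height is a difference of levels, and outliers that do not follow the edge cancel in a difference of distributions. Let the levels be $a$ and $a+C$, let $F$ be the noise law, and let $w$ be the probability that an observation is not replaced. The one-sided characteristic functions then differ by

$$w\,\widehat F(t)\,e^{\mathrm ita}\,(e^{\mathrm itC}-1). \tag{1}$$

The slope of (1) at the origin has modulus $wC$, which explains the 70%. If $\widehat F$ has no zeros, the first positive zero of (1) is $2\pi/C$, whatever $w$ is. We estimate this zero.

A small jump moves the zero to a frequency where the noise has almost erased the signal. Suppose the smallest admissible height $c$ satisfies $\exp(-2\pi^2\sigma^2/c^2)=n^{-\gamma}$. Under the assumptions of Section 2, the minimax relative error in the maximum norm is as follows, up to factors $n^{o(1)}$.

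| noise and outliers | minimax error | consistency is possible iff |
|---|---|---|
| Lipschitz over the image | $n^{-(1-3\gamma)/4}$ for $\gamma<1/3$ | $\gamma\le1/3$ |
| the same over the image | $n^{-\min(1/4,\,1/2-\gamma)}$ for $\gamma<1/2$ | $\gamma\le1/2$ |

The curve can be located for every $\gamma$. So there are jumps that can be found but not measured.

The closest earlier results concern mixtures of regressions. Vandekerkhove (2011) treats a linear model with one known component. Kitamura and Laage (2018) identify nonparametric mixtures and give an estimator with a polynomial rate. They use component laws that stay fixed while the regression functions move in a non-parallel way, along a continuous covariate or over three covariate values. Here both laws may vary and the image may take only two values. Cai and Jin (2010) and Kotekal and Gao (2024) use characteristic functions against mean-shift outliers in Gaussian noise, with logarithmic rates at a fixed outlier fraction. Syring and Martin (2020) locate a boundary without modelling the intensities. We know of no earlier minimax theory for the jump height under such contamination.

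Several of our tools are borrowed. Reading a length from a spectral zero is classical in deblurring (Cannon, 1976). Lower bounds by matching low frequencies appear in Fan (1991) and in the two papers on mean shifts. Signed Lévy measures are studied by Lindner et al. (2018). One step of our second estimator uses three distinct levels, in the spirit of Kitamura and Laage, together with the circle fit of Kåsa (1976).

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 compares them with the RDMKE. The proofs are in the appendix.

## 2 Definitions and assumptions

Let $n=N^2$ and $U=\{1/N,2/N,\dots,1\}$. At the points $x_j\in U^2$ we have independent observations $Z_j\sim P_{x_j}$. For $x=(u,v)\in[0,1]^2$,

$$P_x=w(x)\,F_x(\cdot-m(x))+Q_x,\qquad m(x)=\widetilde m(x)+C(u)\,\mathbb 1\{v>\phi(u)\}.$$

The nonnegative measure $Q_x$ has mass $1-w(x)$ and describes the outliers. Fix $\sigma>0$, $L>0$ and $\epsilon_0\in(0,1)$, and write $\|\cdot\|$ for the total variation norm. We assume:

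**(A1)** $\widetilde m$, $C$ and $\phi$ are Lipschitz with constant $L$, $\frac14\le\phi\le\frac34$, and $0<c\le C\le L$.

**(A2)** $F_x$ is infinitely divisible with mean zero and variance at most $\sigma^2$. The exponents in $\widehat F_x=\exp\Psi_x$ satisfy $|\Psi_x(t)-\Psi_y(t)|\le Lt^2|x-y|$.

**(A3)** $\|Q_x\|\le\epsilon_0$ and $\|Q_x-Q_y\|\le L|x-y|$.

Condition (A2) admits centred normal, Poisson, gamma, Laplace and logistic noise, and Student noise with finite variance. It also admits normal noise with a Lipschitz variance function. By Kolmogorov's formula, $\Psi_x(t)=\int(e^{\mathrm ity}-1-\mathrm ity)y^{-2}\,\kappa_x(dy)$ for a measure $\kappa_x$ of mass at most $\sigma^2$. Hence

$$|\Psi_x'(t)|\le\sigma^2|t|,\qquad |\widehat F_x(t)|\ge e^{-\sigma^2t^2/2}. \tag{2}$$

Condition (A3) says that the outliers do not jump with the surface. They need no moments and may form the majority.

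Let $\mathcal V(c)$ be the class of all such models. Let $\mathcal H(c)$ be the homogeneous subclass in which $F_x$ and $Q_x$ do not depend on $x$. The minimax risk of a class $\mathcal M$ is

$$\mathcal R_n(\mathcal M)=\inf_{C_n}\ \sup_{\mathcal M}\ E\max_{u\in U}\Big|\frac{C_n(u)}{C(u)}-1\Big|.$$

The lower bound $c$ is either fixed or equal to

$$c_n(\gamma)=\pi\sigma\sqrt{2/(\gamma\log n)},\qquad\gamma>0.$$

Our estimator has three steps. Put $\tau=1/\log n$, and let $\mathcal T$ be the set of multiples of $\tau/n$ in $(0,\log n]$.

*The curve.* Let $Y(x)$ be the mean of $e^{\mathrm i\tau Z_j}$ over the design points in odd rows that lie in the square with centre $x$ and half side $n^{-2/5}$. With $\ell=n^{-3/8}$, set

$$\phi_n(u)\in\operatorname*{argmax}_{v\in U\cap[1/8,\,7/8]}|Y(u,v+\ell)-Y(u,v-\ell)|.$$

*The difference.* Choose bandwidths $n^{-1/3}\le h_2\le h_1\le\tau^2$. In each column $u'$ with $|u'-u|\le h_1$, take the first $\lceil Nh_2\rceil$ points in even rows above $\phi_n(u')+n^{-1/3}$. These form the upper window. The lower window is formed in the same way below $\phi_n(u')-n^{-1/3}$. Let $D_n(t,u)$ be the mean of $e^{\mathrm itZ_j}$ over the upper window minus its mean over the lower window.

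*The zero.* For a function $D$ on $\mathcal T$, let $t_1$ be the first $t\ge\tau$ with $|D(t+\tau)|\le\frac12|D(t)|$. Let $t_2$ minimize $|D|$ over $\mathcal T\cap[t_1,t_1+3\tau]$, and put $\Gamma(D)=2\pi/t_2$. If there is no such $t$, put $t_1=\infty$ and $\Gamma(D)=L$. The estimator is

$$C_n(u)=\Gamma\big(D_n(\cdot,u)\big).$$

All height estimates are truncated to $[0,L]$.

## 3 Rates of convergence

For heights bounded away from zero, the outliers do not change the rate.

**Theorem 1** *For fixed $c\in(0,L)$, both $\mathcal R_n(\mathcal V(c))$ and $\mathcal R_n(\mathcal H(c))$ are of exact order $(\log n/n)^{1/4}$. The rate is attained by $C_n$ with $h_1=h_2=(\log n/n)^{1/4}$. It cannot be improved even for known normal noise without outliers.*

For small heights the two classes behave differently.

**Theorem 2** *For $0<\gamma<1/3$,*

$$\mathcal R_n\big(\mathcal V(c_n(\gamma))\big)=n^{-(1-3\gamma)/4+o(1)}.$$

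*This is attained by $C_n$ with $h_1=(n^{3\gamma-1}\log n)^{1/4}$ and $h_2=n^{-\gamma}h_1$.*

**Theorem 3** *For $0<\gamma<1/2$,*

$$\mathcal R_n\big(\mathcal H(c_n(\gamma))\big)=n^{-\min(1/4,\;1/2-\gamma)+o(1)}.$$

*This is attained by an estimator that does not depend on $\gamma$, $\sigma$ or $\epsilon_0$.*

We do not determine the factors $n^{o(1)}$. Beyond these ranges the risk has an explicit limit.

**Theorem 4** *Let $(\mathcal M,\gamma_*)$ be $(\mathcal V,1/3)$ or $(\mathcal H,1/2)$. For $\gamma\ge\gamma_*$,*

$$\lim_{n\to\infty}\mathcal R_n\big(\mathcal M(c_n(\gamma))\big)=\frac{1-\lambda_*}{1+\lambda_*},\qquad \lambda_*=\max\Big\{1-\epsilon_0,\ \sqrt{\gamma_*/\gamma}\Big\}.$$

*The lower bound already holds for a straight edge, constant levels, and a symmetric noise law that is the same over the image.*

The theorems rest on four lemmas. Throughout, $n$ is large and $K$ is a positive constant that does not depend on $n$ or on the model in the class; its value may change. "With high probability" means with probability $1-O(1/n)$, uniformly over the class. Note that $c\ge\sqrt\tau/K$ in all cases.

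The first two lemmas show that the curve is found and that $D_n$ behaves like (1).

**Lemma 1** *With high probability, $\max_{u\in U}|\phi_n(u)-\phi(u)|<n^{-1/3}$.*

**Lemma 2** *Let $x^*=(u,\phi(u))$ and $a_u(t)=w(x^*)|\widehat F_{x^*}(t)|$. With high probability, for all $u\in U$ and $t\in\mathcal T$,*

$$\Big||D_n(t,u)|-2a_u(t)\big|\sin\tfrac{tC(u)}2\big|\Big|\le K\Big\{a_u(t)(1+t^2)h_1+h_2+\sqrt{\frac{\log n}{nh_1h_2}}\Big\}.$$

*In $\mathcal H(c)$ the summand $h_2$ can be omitted.*

The bias along the curve is damped together with the signal, but the bias across it is not. This is why Theorem 2 uses unequal bandwidths. The next lemma is deterministic.

**Lemma 3** *Let $\sqrt\tau/K\le C\le K$, $t_0=2\pi/C$ and $1/n\le\beta\le\tau^2$. Let $a>0$ satisfy $|(\log a)'(t)|\le\sigma^2t$, and suppose that*

$$\Big|\frac{|D(t)|}{a(t)}-2\big|\sin\tfrac{tC}2\big|\Big|\le\beta\qquad\text{for all }t\in\mathcal T\text{ with }t\le T. \tag{3}$$

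*(i) Then $t_1>\min(t_0-3\tau,\,T-\tau)$.*

*(ii) If $T\ge t_0+3\tau$, then $t_1<t_0$ and $|\Gamma(D)/C-1|\le K\beta$.*

For the lower bounds we construct jumps of different heights that produce almost the same data. Write $\|f\|_*=\sup_z(1+z^2)|f(z)|$.

**Lemma 4** *Let $c=c_n(\gamma)$, $1-\epsilon_0<\lambda_0<1$, $0<\theta<\lambda_0$ and $\eta=n^{-\gamma\theta^2}$. For $\lambda\in[\lambda_0,1]$ there exist*

- *symmetric infinitely divisible densities $f_\lambda$ with variance at most $\sigma^2$ and exponents $\Psi_\lambda$,*
- *numbers $w_\lambda\ge1-\epsilon_0$, and*
- *functions $q_\lambda(z)\ge1/(K(1+z^2))$ with integral $1-w_\lambda$,*

*such that the densities $p^\pm_\lambda=w_\lambda f_\lambda(\cdot\mp c/(2\lambda))+q_\lambda$ satisfy:*

*(i) $p^-_\lambda$ does not depend on $\lambda$;*

*(ii) $\|\partial_\lambda p^+_\lambda\|_*\le\eta$;*

*(iii) $\|\partial_\lambda q_\lambda\|_*\le K$ and $|\partial_\lambda\Psi_\lambda(t)|\le Kt^2$.*

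## 4 Comparisons

We first return to the experiment of Garlipp and Müller (2004, Section 4). It uses Nadaraya–Watson weights and bandwidths $n^{-1/4}/5$, and it maximizes over the design points and 1000 angles. Let $C_n^\psi(u)$ be the resulting height estimate in the column nearest to $u$. It may use the score function $\psi$ with any choice among the zeros of the objective functions.

**Proposition 1** *Let $\widetilde m$, $C$ and $\phi$ be Lipschitz, with $0<\phi<1$ and $0\le m\le B$. Let $Z_j=m(x_j)$ with probability $1-\epsilon\in(0,1)$, and let $Z_j$ be uniform on $[0,B]$ otherwise. Let $\psi$ be Lipschitz, odd, and positive on $(0,\infty)$. If $u\in(0,1)$ and $C(u)>B/2$, then there is $\delta>0$ with $P\big(C_n^\psi(u)<C(u)-\delta\big)\to1$.*

This covers both score functions of that experiment. The formulas given there yield $B=1/(0.08\pi)\approx3.98$ and $C(u)=1+\frac12\log(10u+1)$, so the condition holds for $u\ge0.65$. The consistency theorems of that paper concern additive noise and are not affected.

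Symmetry of the noise, as assumed there, cannot replace (A2). Let one observation be uniform on $[0,1]$ below the curve and uniform on $[0.7,1.7]$ above it. This is a jump of height $0.7$ without outliers. It is also a jump of height $1$, with uniform noise of width $0.7$ and 30% outliers uniform on $[0.7,1]$.

In $\mathcal V(c)$ the surface is not identifiable, although the height is. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $1-\epsilon_0\le w<1$ put

$$p(z)=w\varphi_\sigma(z)+\frac{1-w}{\pi(1+z^2)}. \tag{4}$$

Take normal noise, and let $Q_x$ have density $p-w\varphi_\sigma(\cdot-\widetilde m(x))$. Every sufficiently small and flat bump $\widetilde m$ supported below the curve is then admissible, and all these bumps give the same data.

Finally, $|D_n(\tau,u)|/\tau$ is a bounded-score version of the classical difference of means, and it estimates $w(x^*)C(u)$. The proof of Theorem 4 shows that a fixed multiple of it is asymptotically minimax once $\gamma\ge\gamma_*/(1-\epsilon_0)^2$. For such small jumps, no robust method improves on rescaling the classical answer.

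## Appendix: Proofs

We write $\widetilde O$ for bounds that hold up to powers of $\log n$. Because of the truncation, events of probability $O(1/n)$ add only $\widetilde O(1/n)$ to the risk. Once Lemma 1 is proved, we condition on the odd rows and assume that its conclusion holds.

**Proof of Lemma 1** Put $\chi^0_x=w(x)\widehat F_x(\tau)e^{\mathrm i\tau\widetilde m(x)}+\widehat Q_x(\tau)$. Define $\chi^1_x$ in the same way with $\widetilde m(x)+C(u)$ in place of $\widetilde m(x)$. By (A1)–(A3), both are Lipschitz in $x$ with constant $K$. By (2), $|\chi_x^1-\chi_x^0|\ge\tau^2/K$.

Each square contains at least $n^{1/5}/K$ of the points used. By Hoeffding's inequality, with high probability all $O(n)$ means $Y(u,v\pm\ell)$ are within $n^{-1/11}$ of their expectations.

Note that $n^{-2/5}=o(\ell)$. If $|v-\phi(u)|>2\ell$, both squares lie on the same side of the curve, and the criterion is $O(n^{-1/11})$. If $|v-\phi(u)|\le1/N$, they lie on opposite sides, and the criterion is at least $\tau^2/K-O(n^{-1/11})$. Hence $|\phi_n(u)-\phi(u)|\le2\ell<n^{-1/3}$. ∎

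**Proof of Lemma 2** The two windows lie on the correct sides of the curve and within distance $Kh_1$ of $x^*$. Since $w\ge1-\epsilon_0$ and $t^2h_1\le1$, each of their points satisfies

$$w(x)\widehat F_x(t)e^{\mathrm itm(x)}=w(x^*)\widehat F_{x^*}(t)\,e^{\mathrm it(\widetilde m(x^*)+sC(u))}\big(1+O((1+t^2)h_1)\big),$$

with $s=1$ in the upper window and $s=0$ in the lower one.

Pair the points of the two windows within each column. Paired points are at most $Kh_2$ apart, so the outliers contribute at most $Kh_2$ to $ED_n(t,u)$. In $\mathcal H(c)$ they contribute nothing.

Each window has at least $nh_1h_2/K$ points, and there are at most $n^2$ pairs $(t,u)$. Hoeffding's inequality gives the last summand. ∎

**Proof of Lemma 3** Put $S(t)=2|\sin(tC/2)|$. On $[0,t_0]$ this function is concave and symmetric. Thus $S\ge S(\tau)\ge C\tau/2$ on $[\tau,t_0-\tau]$, and $\beta=o(S(\tau))$. Since $t_0\tau\to0$, we have $a(t)/a(t')\to1$ uniformly for $t,t'\le t_0+3\tau$ with $|t-t'|\le3\tau$.

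(i) For $\tau\le t\le\min(t_0-3\tau,T-\tau)$, concavity and $S(t_0)=0$ give $S(t+\tau)\ge\frac23S(t)$. Hence $|D(t+\tau)|/|D(t)|\ge\frac23-o(1)>\frac12$.

(ii) Let $t^*$ be the largest point of $\mathcal T$ not exceeding $t_0$. Then $S(t^*)\le C\tau/n$ and $S(t^*-\tau)\ge S(\tau)$. So $|D(t^*)|=o(|D(t^*-\tau)|)$, and therefore $t_0-3\tau<t_1\le t^*-\tau$.

The interval $[t_1,t_1+3\tau]$ thus contains $t^*$ and lies within $3\tau$ of $t_0$. From $|D(t_2)|\le|D(t^*)|$ we obtain

$$\tfrac12C|t_2-t_0|\le S(t_2)\le\beta+2\big(S(t^*)+\beta\big)\le K\beta.$$

Finally, $|\Gamma(D)/C-1|=|t_0-t_2|/t_2\le C|t_2-t_0|$. ∎

**Proof of Lemma 4** Choose $\theta'\in(\theta,\lambda_0)$. Let $\chi$ be a smooth even function that equals one on $[-2\pi\theta',2\pi\theta']$ and has compact support in $(-2\pi\lambda_0,2\pi\lambda_0)$. Put

$$k_\lambda(s)=\chi(s)\log\frac{\sin(s/2)}{\lambda\sin(s/(2\lambda))}.$$

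This function is smooth in $(\lambda,s)$, even in $s$ and compactly supported, with $k_\lambda(0)=0$ and $k_1=0$. By Fourier inversion,

$$k_\lambda(s)=\int(\cos sy-1)\,\nu_\lambda(y)\,dy,$$

where $\nu_\lambda$ is real and even. Moreover $|\nu_\lambda(y)|\le\nu(y):=A(1+y^2)^{-3}$, with $A$ independent of $\lambda$. Define

$$k(s)=\int(\cos sy-1)\nu(y)\,dy,\qquad \sigma_n^2=\sigma^2-2c^2\int y^2\nu(y)\,dy,$$

$$\Psi_\lambda(t)=-\tfrac12\sigma_n^2t^2+k(ct)+k_\lambda(ct).$$

Since $0\le\nu+\nu_\lambda\le2\nu$, this is the exponent of a normal law convolved with a symmetric compound Poisson law. Its variance is at most $\sigma^2$. Let $f_\lambda$ be its density. As $\partial_\lambda k_\lambda$ is even and vanishes at zero, $|\partial_\lambda\Psi_\lambda(t)|\le Kt^2$.

Fix $w<1$ with $\lambda_0w>1-\epsilon_0$. Put $w_\lambda=\lambda w$ and $g^\pm_\lambda=w_\lambda f_\lambda(\cdot\mp c/(2\lambda))$, so that

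$$\widehat g^\pm_\lambda(t)=\lambda w\exp\{\Psi_\lambda(t)\pm\mathrm ict/(2\lambda)\}.$$

The functions $\widehat g_\lambda^\pm$ and $\partial_\lambda\widehat g_\lambda^\pm$, and their first two derivatives in $t$, are bounded by $K(1+|t|)^3e^{-\sigma_n^2t^2/2}$. We use the inequality $\|f\|_*\le\int(|\widehat f|+|\widehat f''|)$. It gives $\|\partial_\lambda g^\pm_\lambda\|_*\le K$. Since $c\to0$, dominated convergence also gives $\sup_\lambda\|g^-_\lambda-\lambda w\varphi_\sigma\|_*\to0$.

With $p$ from (4), set $q_\lambda=p-g^-_\lambda$. Then $q_\lambda(z)\ge(1-w)/(2\pi(1+z^2))$, its integral is $1-w_\lambda$, and (i) and (iii) hold.

Next, $p_\lambda^+=p+g^+_\lambda-g^-_\lambda$. For $|t|\le2\pi\theta'/c$,

$$\widehat g^+_\lambda(t)-\widehat g^-_\lambda(t)=2\mathrm i\lambda w\sin\frac{ct}{2\lambda}\;e^{\Psi_1(t)+k_\lambda(ct)}=2\mathrm iw\sin\frac{ct}2\;e^{\Psi_1(t)},$$

which does not depend on $\lambda$. Therefore

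$$\|\partial_\lambda p^+_\lambda\|_*\le K\int_{2\pi\theta'/c}^\infty(1+t)^3e^{-\sigma_n^2t^2/2}\,dt=n^{-\gamma\theta'^2+o(1)}\le\eta.\qquad∎$$

The lower bounds in Theorems 2–4 use the following consequences of Lemma 4. Let $M_\lambda\in\mathcal H(c)$ be the model with $\phi\equiv\frac12$, levels $\mp c/(2\lambda)$, noise $f_\lambda$ and outliers $q_\lambda$. Put $\Delta_\lambda=p^+_\lambda-p^+_1$. Then $\int\Delta_\lambda=0$ and $\|\Delta_\lambda\|_*\le(1-\lambda)\eta$. As $p_1^+\ge q_1$,

$$\chi^2\big(p_1^++s\Delta_\lambda,\ p_1^+\big)\le K(1-\lambda)^2\eta^2\qquad(0\le s\le1). \tag{5}$$

Suppose that two models in $\mathcal M$ have heights $c$ and $c/\lambda$ at some $u\in U$. Suppose also that the sum of their $\chi^2$-divergences over the design points tends to zero. Then the total variation distance between the two samples tends to zero. Since $\lambda|y-1|+|\lambda y-1|\ge1-\lambda$ for all $y$, it follows that

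$$\mathcal R_n(\mathcal M)\ge(1-o(1))\,\frac{1-\lambda}{1+\lambda}. \tag{6}$$

**Proof of Theorem 1** For $t\le2\pi/c+3\tau$, (2) gives $a_u(t)\ge1/K$. By Lemma 2, condition (3) holds with $\beta=K(\log n/n)^{1/4}$. Lemma 3 gives the upper bound.

For the lower bound take $N(0,\sigma^2)$ noise, no outliers and $\phi\equiv\frac12$. Let $h=\delta(\log n/n)^{1/4}$ with a small constant $\delta$. Choose at least $n^{1/5}$ functions $b_k(u)=\frac L2(h-|u-u_k|)_+$ with disjoint supports and $u_k\in U$. Consider the models

$$C=c+b_k,\qquad\widetilde m(u,v)=-b_k(u)\min\{1,(v-\tfrac12)_+/h\}.$$

They satisfy (A1). Each surface differs from $c\,\mathbb 1\{v>\frac12\}$ only on a $2h\times h$ rectangle, and there by at most $Lh$. So the Kullback–Leibler divergences are at most $Knh^4=K\delta^4\log n$, with $K$ independent of $\delta$. The height functions are $Lh/2$ apart. For small $\delta$, Fano's inequality gives $\mathcal R_n\ge h/K$. The same argument applies to $c=c_n(\gamma)$. ∎

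**Proof of Theorem 2** The bandwidths are admissible because $\gamma<1/3$. For $t\le2\pi/c+3\tau$, (2) gives $a_u(t)\ge n^{-\gamma}/K$. Moreover,

$$n^\gamma h_2=n^\gamma\sqrt{\log n/(nh_1h_2)}=h_1.$$

By Lemma 2, condition (3) holds with $\beta=Kh_1\log n$. Lemma 3 gives the upper bound.

For the lower bound, apply Lemma 4 and let $\delta=(n\eta^3)^{-1/4}/\log n$, which tends to zero. Fix $u_0\in U$ and a large constant $K_1$. Put

$$\lambda(u)=1-(\delta-|u-u_0|/K_1)_+,\qquad\zeta(v)=\min\Big\{1,\frac{(v-\frac12)_+}{K_1\delta\eta}\Big\}.$$

Consider the model with $\phi\equiv\frac12$, $C(u)=c/\lambda(u)$, $\widetilde m=-C/2$, noise density $f_{\lambda(u)}$ and outlier density

$$q_{\lambda(u)}-\zeta(v)\,\Delta_{\lambda(u)}. \tag{7}$$

Since $\eta\to0$, the function (7) is nonnegative. By Lemma 4, all Lipschitz constants in (A1)–(A3) are at most $K/K_1$. So the model belongs to $\mathcal V(c)$ for large $K_1$.

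Its observations have density $p_1^-$ below the curve and $p_1^++(1-\zeta(v))\Delta_{\lambda(u)}$ above it. They differ from those of $M_1$ only in a rectangle with sides $2K_1\delta$ and $K_1\delta\eta$. Since $N\delta\eta\to\infty$, this rectangle contains $O(n\delta^2\eta)$ design points. By (5), the divergences sum to $O(n\delta^4\eta^3)=o(1)$.

Now (6) at $u_0$ gives $\mathcal R_n\ge\delta/K=n^{-(1-3\gamma\theta^2)/4-o(1)}$. Let $\lambda_0$ and $\theta$ tend to one. ∎

**Proof of Theorem 3** *Lower bound.* The bound $n^{-1/4}$ was shown in the proof of Theorem 1. Next compare $M_1$ with $M_{1-\delta}$ for $\delta=1/(\sqrt n\,\eta\log n)$, which tends to zero. By (5) and (6), $\mathcal R_n\ge n^{-1/2+\gamma\theta^2-o(1)}$. Let $\lambda_0$ and $\theta$ tend to one.

*Reduction of the upper bound.* In $\mathcal H(c)$, all values $\widehat P_x(\tau)$ lie on the circle with centre $z_0=\widehat Q(\tau)$ and radius $\varrho=w|\widehat F(\tau)|\in[1/K,1]$. Lemma 2 with $h_1=h_2=n^{-1/4}$ gives

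$$|D_n(\tau,u)|=2\varrho\sin(\tau C(u)/2)+\widetilde O(n^{-1/4}).$$

Given an estimate $\varrho_n$, we estimate $C(u)$ by $\frac2\tau\arcsin\min\{1,|D_n(\tau,u)|/(2\varrho_n)\}$. It therefore suffices to achieve, with high probability,

$$|\varrho_n-\varrho|\le n^{-\min(1/4,\,1/2-\gamma)+o(1)}. \tag{8}$$

*Blocks.* Divide the design into square blocks with $2\lceil\sqrt N\rceil$ points per side, discarding incomplete blocks. Keep the upper blocks, which lie entirely above $\phi_n+n^{-1/3}$, and the lower blocks, which lie entirely below $\phi_n-n^{-1/3}$. Their total number $J$ is of order $\sqrt n$, and each kind makes up a fraction of at least $1/K$.

Let $Y_l$ and $m_l$ be the means of $e^{\mathrm i\tau Z_j}$ and $m(x_j)$ over the even rows of block $l$. Put $y_l=z_0+w\widehat F(\tau)e^{\mathrm i\tau m_l}$ and $\xi_l=Y_l-EY_l$. Within a block, $m$ varies by $O(n^{-1/4})$. Taylor's formula and Hoeffding's inequality give, with high probability,

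$$Y_l=y_l+\xi_l+O(n^{-1/2}),\qquad\max_l|\xi_l|=\widetilde O(n^{-1/4}). \tag{9}$$

The oscillation of $m$ is bounded, so $|y_l-y_{l'}|$ is of exact order $\tau|m_l-m_{l'}|$.

Let $V_Y$ be the empirical variance of the $Y_l$ over the upper blocks plus that over the lower blocks. Define $V_m$ in the same way. By (9),

$$\tau\sqrt{V_m}/K-\widetilde O(n^{-1/4})\le\sqrt{V_Y}\le K\tau\sqrt{V_m}+\widetilde O(n^{-1/4}). \tag{10}$$

Call the image *narrow* if the oscillation of $m$ on each side of the curve is at most $\tau$. In that case every upper level exceeds every lower level by at least $c-2\tau\ge\tau$.

If the image is not narrow, then on one side $m$ takes three values spaced by $\tau/2$. Each side is a bi-Lipschitz image of a square. So near each of the three points, this side contains a disc of radius $\tau/K$ on which $m$ stays within $\tau/8$ of the value at that point. This yields three groups of blocks, each a fraction of at least $\tau^2/K$, whose levels are $\tau/4$ apart. In particular $V_m\ge\tau^6/K$.

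We now define $\varrho_n$ according to the size of $V_Y$.

*Case $V_Y>n^{-1/4}$.* By (10), $V_m\ge n^{-1/4}/K$. Identify $\mathbb C$ with $\mathbb R^2$, and let $S_y$ and $S_Y$ be the empirical covariance matrices over all kept blocks.

The determinant of $S_y$ equals $\frac23$ of the mean squared area of the triangles $y_ly_{l'}y_{l''}$, taken over all triples. Each area is the product of the three sides divided by $4\varrho$. For a narrow image, use the triples with two blocks on one side and one on the other. Otherwise use the three groups. In both cases

$$\det S_y\ge\tau^{18}V_m/K.$$

The eigenvalues of $S_y$ are at most one, so the smaller one obeys the same bound. By (9), the square roots of the smaller eigenvalues of $S_y$ and $S_Y$ differ by $\widetilde O(n^{-1/4})$. Hence $S_Y^{-1}=\widetilde O(n^{1/4})$.

Fit the centre by $z_n=\frac12S_Y^{-1}\operatorname{cov}(Y,|Y|^2)$, where cov is the empirical covariance. Then

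$$z_n-z_0=\tfrac12S_Y^{-1}\operatorname{cov}(Y,|Y-z_0|^2).$$

By (9), $|Y_l-z_0|^2=\varrho^2+2\langle y_l-z_0,\xi_l\rangle+\widetilde O(n^{-1/2})$. So the last covariance equals

$$\frac2J\sum_l(y_l-\bar y)\langle y_l-z_0,\xi_l\rangle+\widetilde O(n^{-1/2}).$$

The first term is an average of at least $n/K$ independent, centred, bounded variables. With high probability it is $\widetilde O(n^{-1/2})$. Thus $z_n-z_0=\widetilde O(n^{-1/4})$, and $\varrho_n=|Y_1-z_n|$ satisfies (8).

*Case $V_Y\le n^{-1/4}$.* By (10), $V_m=\widetilde O(n^{-1/4})$, so the image is narrow. Let $C_0$ be the mean of the upper $m_l$ minus the mean of the lower $m_l$. Then $c-2\tau\le C_0\le L+2\tau$.

Let $D^*(t)$ be the mean of $e^{\mathrm itZ_j}$ over the even rows of all upper blocks, minus the same mean for the lower blocks. The outliers cancel in $ED^*(t)$. Expand to second order around the two mean levels and apply Hoeffding's inequality. With high probability, uniformly on $\mathcal T$,

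$$|D^*(t)|=w|\widehat F(t)|\Big(2\big|\sin\tfrac{tC_0}2\big|+\widetilde O(n^{-1/4})\Big)+\widetilde O(n^{-1/2}).$$

For $t\le2\pi/C_0+3\tau$, (2) gives $|\widehat F(t)|\ge n^{-\gamma-o(1)}$. So Lemma 3 applies to $D^*$ and $C_0$, with $\beta=n^{-\min(1/4,1/2-\gamma)+o(1)}$. Consequently

$$\varrho_n=\frac{|D^*(\tau)|}{2\sin(\tau\Gamma(D^*)/2)}$$

satisfies (8). ∎

**Proof of Theorem 4** *Lower bound.* We may assume $\gamma>\gamma_*$. Take $\lambda_0\in(\lambda_*,1)$ and $\theta<\lambda_0$ with $\gamma\theta^2>\gamma_*$.

For $\mathcal H$, compare $M_1$ with $M_{\lambda_0}$. By (5), the divergences sum to $O(n\eta^2)=o(1)$.

For $\mathcal V$, use the model (7) with $\lambda(u)\equiv\lambda_0$ and with $\delta=1-\lambda_0$ in the definition of $\zeta$. It differs from $M_1$ at $O(n\eta+N)$ design points. The divergences sum to $O(n\eta^3+N\eta^2)=o(1)$.

In both cases, apply (6) and let $\lambda_0$ decrease to $\lambda_*$.

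*Upper bound.* We give one estimator for each of the two terms in $\lambda_*$.

Lemma 2 with $h_1=h_2=n^{-1/4}$ shows that $|D_n(\tau,u)|/\tau=w(x^*)C(u)(1+o(1))$ uniformly. Since $1-\epsilon_0\le w\le1$, multiplying by $2/(2-\epsilon_0)$ gives a relative error of at most $\epsilon_0/(2-\epsilon_0)+o(1)$. This is the claimed value when $\lambda_*=1-\epsilon_0$.

For the other term, fix $\gamma'<\gamma_*$, and put $c'=c_n(\gamma')$ and $T=2\pi/c'$. Take $h_1=\tau^4$, with $h_2=n^{-1/3}$ for $\mathcal V$ and $h_2=h_1$ for $\mathcal H$. By (2) and Lemma 2, condition (3) holds up to $T$ with $\beta=\tau^2$. For each $u$ we proceed as follows.

- If $t_1\le T-6\tau$, report $\Gamma(D_n(\cdot,u))$. By Lemma 3(i), $t_0<T-3\tau$. By Lemma 3(ii), the relative error is then $O(\tau^2)$.
- Otherwise report $2cc'/(c+c')$. By Lemma 3(ii), $t_0>T-6\tau$, so $c\le C(u)\le(1+o(1))c'$. The relative error is at most $(1-c/c')/(1+c/c')+o(1)$.

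Since $c/c'=\sqrt{\gamma'/\gamma}$, letting $\gamma'$ increase to $\gamma_*$ completes the proof. ∎

**Proof of Proposition 1** All observations lie in $[0,B]$, and so do all zeros of the objective functions. With weights $\alpha_j$, an objective function has expectation

$$(1-\epsilon)\sum_j\alpha_j\,\psi(m(x_j)-z)+\frac\epsilon B\int_z^{B-z}\psi(y)\,dy,\qquad z\in[0,B]. \tag{11}$$

The weights are $O(n^{-1/2})$. Hoeffding's inequality and a net in $z$ show that the objective functions are within $o_P(1)$ of (11), uniformly over $z$, the centres and the angles. The second term of (11) is continuous and has the strict sign of $B/2-z$.

Let $a=\widetilde m(u,\phi(u))$. From $0\le a$, $a+C(u)\le B$ and $C(u)>B/2$ we get $a<B/2<a+C(u)$. Choose $\delta>0$ small.

Consider first the centres within distance $\delta$ of $(u,\phi(u))$. For $z\le a+\delta$, the first term of (11) is at least $-K\delta$, while the second exceeds a positive constant. The symmetric statement holds for $z\ge a+C(u)-\delta$. With probability tending to one, all zeros therefore lie in $(a+\delta,\,a+C(u)-\delta)$.

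At every other centre $x$ in the column, the windows contain only levels $m(x)+o(1)$. With probability tending to one, all zeros then lie within $\delta$ of the segment from $m(x)$ to $B/2$. Two such zeros differ by at most $B/2+2\delta$, which is less than $C(u)-\delta$ for small $\delta$. ∎
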